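\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}

\begin{document}

\title{Time-consistent drift control of a nondegenerate diffusion\\ with a varying terminal time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

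\noindent\textbf{Abstract}: In Yang's varying terminal time problem, the cost is accumulated until the mean of a function of the state first reaches a target. A controller who observes the state keeps revising this date. We ask whether she has a time-consistent feedback, that is, one from which no brief deviation is profitable to first order. We work with uniformly elliptic, uncontrolled noise and a bounded controlled drift. For every target and every finite horizon, we construct a feedback that is time-consistent at almost every time and state. The construction requires that the Hamiltonian have a unique minimizer, or that the cost be the elapsed time and the sets of drifts be convex. An example shows that ``almost every'' cannot be replaced by ``every''. The proof rests on a second result. For every measurable feedback and every target, the mean meets the target only transversally, outside a null set of initial times and states.

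\medskip
\noindent\textbf{Keywords}: varying terminal time; time inconsistency; equilibrium feedback; unique continuation

\medskip
\noindent\textbf{MSC2020}: 93E20; 91A15; 35B60

\section{Introduction}

Let $X^u$ be a controlled diffusion started from $x$ at time $t$. Yang \cite{Y19} proposed to minimize
\begin{equation}\label{cost}
J^u(t,x)=\E\Big[\int_t^{\tau^u(t,x)}f(X^u(s),u(s))\dd s+\Psi\big(X^u(\tau^u(t,x))\big)\Big],
\end{equation}
where the terminal time is the deterministic number
\begin{equation}\label{time}
\tau^u(t,x)=\inf\big\{s\in[t,T]:\ \E[\Phi(X^u(s))]\ge\alpha\big\}\wedge T .
\end{equation}
For instance, an investor may measure her risk up to the date at which her expected wealth reaches $\alpha$. A maximum principle is derived in \cite{Y19} under a hypothesis called $H_0$: the derivative of the mean is continuous and nonzero at the terminal time. An example there shows that the terminal time need not be differentiable in the control when the mean has a corner or is tangent to the target. For nonconvex control domains see Shi and Yang \cite{SY}, and for recursive costs see Wang and Yang \cite{WY}. The mean-variance and minimum-time versions are treated in \cite{Ymv,Y25}.

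These works fix the initial condition and commit the controller to her initial plan. Dynamic programming is left in \cite{Y19} for future study. Now suppose that the controller applies the same rule \eqref{time} again at a later date $r$. She obtains the new terminal time $\tau^u(r,X^u(r))$ and may prefer a different control. Indeed, there need not be a feedback that is optimal from almost all initial conditions (Example \ref{ex1}). We therefore ask: \emph{is there a feedback that the controller keeps following when she recomputes the terminal time at every instant?}

This is consistent planning in the sense of Strotz \cite{St}. It was formalized in continuous time by Ekeland and Lazrak \cite{EL}, Yong \cite{Yo}, and Bj\"ork, Khapko and Murgoci \cite{BKM}, and such a feedback is called an equilibrium. Existence theorems for costs that depend on the initial time are due to Yong \cite{Yo}, to Wang, Yu, Zhang and Zhou \cite{WYZZ}, and, with controlled diffusion, to L\"u, Ma and Wang \cite{LMW}. Possama\"i and Rodriguez Polo \cite{PR} study costs that depend on the initial state, and Bayraktar and Han \cite{BH} study nonlinear objectives in discrete time. In these works the horizon does not depend on the control. To our knowledge, equilibria have not been considered for the horizon \eqref{time}.

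This horizon creates two difficulties. First, the cost can jump, in the state and in the control, where the mean is tangent to the target. We cannot assume $H_0$, because it would be needed for a continuum of initial conditions and for every feedback in a fixed point argument. Second, the first-order condition involves the time derivative of the mean at the single instant $\tau^u(t,x)$. Weak convergence of the drifts does not control this quantity.

We resolve both difficulties when the drift is bounded and the noise is uniformly elliptic and uncontrolled. These restrictions are not made in \cite{Y19}. Under Assumptions \ref{A1} and \ref{A2} below we prove the following.
\begin{itemize}
\item For every measurable feedback and every target, and for almost every $(t,x)$, the mean has a nonzero derivative whenever it meets the target (Theorem \ref{trans}). Sard's theorem would only give this for almost every target.
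\item A feedback is an equilibrium if and only if it minimizes, almost everywhere, the Hamiltonian evaluated at the gradient of its own cost (Theorem \ref{main}(i)).
\item An equilibrium exists for every $T$ and $\alpha$ if the Hamiltonian has a unique minimizer, and also for the minimum-time problem with convex sets of drifts (Theorem \ref{main}(ii), (iii)). No smallness, monotonicity or crossing condition is imposed.
\end{itemize}
We require the equilibrium inequality at almost every $(t,x)$. Example \ref{ex2} shows that existence fails if it is required everywhere.

The first result uses unique continuation \cite{EF,EFV} and tangent caloric polynomials. Such polynomials are a standard tool for the singular set of a single parabolic solution \cite{AV,HL,HKM}. Here we have to control the union of the singular sets of a continuum of solutions. For the smallness of degenerate sets in deterministic exit-time problems, see \cite{CNN,CMN}. The existence proof uses an averaging effect in the spirit of \cite{GLPS}. A best response can oscillate only through the phase $\tau^u(t,x)$, and this phase varies with $x$. Hence the spatial averages of best responses form a compact family of functions of time.

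Section 2 formulates the problem. Section 3 contains the preliminary results, the main theorem and the examples, and Section 4 concludes. The singular sets are treated in Appendix A.

\section{The problem with a recomputed terminal time}

Fix $T>0$ and $\alpha\in\R$, and let $W$ be an $m$-dimensional Brownian motion with its augmented filtration. We write $z=(t,x)$, and $\nabla$ denotes the gradient in $x$. The state equation is
\begin{equation}\label{sde}
\mathrm dX^u(s)=b(X^u(s),u(s))\dd s+\sigma(X^u(s))\dd W(s),\qquad X^u(t)=x\in\R^m .
\end{equation}
The Hamiltonian is $H(x,u,p)=b(x,u)\cdot p+f(x,u)$.

\begin{assumption}\label{A1}
The control set $U$ is a compact metric space. The drift $b$ is bounded, continuous, and Lipschitz in $x$ uniformly in $u$. The matrix $\sigma$ is bounded and Lipschitz, and $a=\sigma\sigma^\top$ is uniformly positive definite.
\end{assumption}

\begin{assumption}\label{A2}
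The function $f$ is continuous and has polynomial growth in $x$, uniformly in $u$. The functions $\Phi,\Psi$ are $C^2$, with second derivatives of polynomial growth, and $\Phi\not\equiv\alpha$.
\end{assumption}

\begin{assumption}\label{A3}
For all $(x,p)$, the function $H(x,\cdot,p)$ has a unique minimizer $\psi(x,p)\in U$.
\end{assumption}

Assumptions \ref{A1} and \ref{A2} are in force throughout. Assumption \ref{A3} is used only where stated. It holds, for example, if $U$ is a convex subset of a Euclidean space, $b$ is affine in $u$ and $f$ is strictly convex in $u$. Since $U$ is compact, $\psi$ is continuous.

A \emph{feedback} is a Borel map $u:[0,T]\times\R^m\to U$. With $u(s)=u(s,X^u(s))$, equation \eqref{sde} has a unique strong solution \cite{Ve}, so \eqref{cost} and \eqref{time} define $J^u(z)$ and $\tau^u(z)$. Let $v$ be a progressively measurable $U$-valued process. We denote by $J^{u,v,\eps}(z)$ the cost of using $v$ on $[t,t+\eps)$ and the feedback $u$ afterwards. The terminal time in this cost is that of the modified control.

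\begin{definition}
A feedback $u$ is an \emph{equilibrium} if, for almost every $z\in(0,T)\times\R^m$,
\begin{equation}\label{equil}
\liminf_{\eps\downarrow0}\ \frac1\eps\,\inf_v\big[J^{u,v,\eps}(z)-J^u(z)\big]\ge0 .
\end{equation}
\end{definition}

\begin{remark}
Under any control, the state almost surely spends zero time in a given null set of $(0,T)\times\R^m$. Put
\[
\cC=(0,T)\times\{\Phi<\alpha\}.
\]
If $\Phi(x)\ge\alpha$, then $\tau^u(z)=t$ for every control, so the controller at $z$ is indifferent. As in \cite{Y19}, the state is not stopped when an individual path enters $\{\Phi\ge\alpha\}$. The action taken there therefore matters to earlier controllers. We allow this action to be prescribed arbitrarily.
\end{remark}

\section{Preliminary results and existence of equilibria}

Lemma \ref{basic} collects linear estimates, and Theorem \ref{trans} gives transversality. Lemma \ref{spike} computes the variation of the cost. Lemmas \ref{runmax} and \ref{chart} allow us to use the terminal time as a coordinate. They yield the compactness and continuity of the best response map in Lemmas \ref{compact} and \ref{cont}. The main theorem follows in Subsection \ref{submain}.

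\subsection{Preliminary lemmas}

Let $\cK$ be the convex set of Borel pairs $\beta=(B,F):[0,T]\times\R^m\to\R^m\times\R$ such that
\[
|B|\le\sup|b|,\qquad |F(t,x)|\le\max_{u\in U}|f(x,u)| .
\]
A feedback $u$ gives the pair $\beta(z)=(b,f)(x,u(z))$. We write $\beta_n\rightharpoonup\beta$ for weak convergence in $L^2_{\rm loc}$. Every sequence in $\cK$ has a subsequence that converges weakly to an element of $\cK$.

Given $\beta\in\cK$, let $X$ be the diffusion with generator $\cL=\frac12\operatorname{tr}(a\nabla^2)+B\cdot\nabla$ started at $z$, and let $\Gamma(z;s,y)$ be its transition density. For $t<s\le T$ set
\begin{align*}
g(z;s)&=\E[\Phi(X(s))],& h(z;s)&=\int\Gamma(z;s,y)\,\cL\Phi(s,y)\dd y,\\
k(z;s)&=\E\Big[\int_t^sF(r,X(r))\dd r+\Psi(X(s))\Big],& l(z;s)&=\int\Gamma(z;s,y)\,(F+\cL\Psi)(s,y)\dd y .
\end{align*}
For $s\le t$ put $g=\Phi(x)$ and $k=\Psi(x)$. Define $\tau(z)$ as in \eqref{time}, and let $J(z)=k(z;\tau(z))$. The objects associated with $\beta_n$ carry the index $n$.

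\begin{lemma}\label{basic}
The following statements hold. The bounds and moduli in (i) and (ii) do not depend on $\beta\in\cK$.

\noindent(i) For $q<\infty$, the $W^{1,2}_q$ norms of $g(\cdot;s)$ and $k(\cdot;s)$ on $(0,T)\times\{y:|y-x|<1\}$ grow polynomially in $x$, uniformly in $s$. For $t<s$,
\[
(\partial_t+\cL)g=0,\qquad(\partial_t+\cL)k=-F .
\]
The functions $g,k,\nabla g,\nabla k$ have polynomial growth and are locally uniformly continuous in $(z,s)$. Moreover, $g$ is locally $\frac12$-H\"older in $t$.

\noindent(ii) We have $g=\Phi(x)+\int_t^sh(z;r)\dd r$ and $k=\Psi(x)+\int_t^sl(z;r)\dd r$. The functions $h,l$ are bounded for bounded $x$. On compact subsets of $\{t<s\}$ they are continuous in $z$, uniformly in $s$.

\noindent(iii) There is a Borel null set $N\subset[0,T]$, which contains $T$ and does not depend on $z$, with the following property. If $t<s$ and $s\notin N$, then $g$ and $k$ are differentiable at $(z;s)$ as functions of $(x,s)$, with $\partial_sg=h$ and $\partial_sk=l$.

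\noindent(iv) If $\beta_n\rightharpoonup\beta$, then $g_n,k_n,\nabla g_n,\nabla k_n$ converge locally uniformly to $g,k,\nabla g,\nabla k$. Also $\Gamma_n\to\Gamma$ locally uniformly on $\{t<s\}$.
\end{lemma}

\begin{proof}
(i) Take $q>m+2$. The problem
\[
(\partial_t+\cL)V=-\mathbf 1_{\{t<s\}}\cL\Phi,\qquad V(T,\cdot)=0,
\]
is uniquely solvable in $W^{1,2}_q$ with a polynomially decaying weight, with a bound independent of $\beta$ \cite{K2}. Indeed, conjugation by the weight only adds bounded lower-order terms. The It\^o--Krylov formula \cite{K1} gives $V=g-\Phi$. Changing $s$ to $s'$ changes the right side by $O(|s-s'|^{1/q})$ in the weighted norm. The parabolic Sobolev embedding gives the remaining assertions. The argument for $k$ is the same.

(ii) The formulas follow from It\^o's formula. Since $a$ is Lipschitz, $\cL$ can be written in divergence form with a bounded drift. Thus $\Gamma$ satisfies two-sided Gaussian bounds and is locally H\"older continuous in all variables on $\{t<s\}$, uniformly in $\beta$ \cite{Ar}. This gives the assertions on $h$ and $l$.

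(iii) Let $N$ contain $T$ and all the non-Lebesgue points of the map $s\mapsto\beta(s,\cdot)\in L^1(e^{-|y|}\mathrm dy)$. By the properties of $\Gamma$, each $s\notin N$ with $s>t$ is a Lebesgue point of $h(z;\cdot)$ and $l(z;\cdot)$. The partial derivatives in $s$ therefore exist. Joint differentiability follows because $\nabla g$ and $\nabla k$ are continuous.

(iv) By (i), along a subsequence $g_n$ and $\nabla g_n$ converge locally uniformly. For each $s$ the convergence is also weak in the weighted Sobolev space. We may therefore pass to the limit in the equation, including the term $B_n\cdot\nabla g_n$, and uniqueness identifies the limit as $g$. The same applies to $k_n$. Replacing $\Phi$ by test functions identifies the limit of the equicontinuous family $\Gamma_n$.
\end{proof}

\begin{theorem}\label{trans}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\beta\in\cK$. For almost every $z\in(0,T)\times\R^m$, every $s\in(t,T]$ with $g(z;s)=\alpha$ satisfies
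\[
s\notin N,\qquad \partial_sg(z;s)=h(z;s)\ne0,\qquad \nabla g(z;s)\neq0 .
\]
\end{theorem}

\begin{proof}
By Proposition \ref{sing} in the appendix, the points $z$ that have a root $s$ with $\nabla g(z;s)=0$ form a null set. The other roots $(z,s)$ are covered by countably many boxes of the following kind. After renumbering the coordinates, $|\partial_1g|$ is bounded below on the box, and $\{g=\alpha\}$ is a graph
\[
x_1=\phi(\eta;s),\qquad \eta=(t,x_2,\dots,x_m).
\]
By Lemma \ref{basic}(ii) and (iii), $\phi$ is Lipschitz in $s$, and
\begin{equation}\label{phis}
\partial_s\phi=-h/\partial_1g\qquad\text{for }s\notin N .
\end{equation}
Fix $\eta$, and let $A$ be the set of $s$ such that $s\in N$ or $\partial_s\phi=0$. Its image under $\phi(\eta;\cdot)$ has measure at most $\int_A|\partial_s\phi|\dd s=0$. The set of exceptional $z$ is the projection of a Borel set, so it is Lebesgue measurable. By Fubini's theorem it is null.
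\end{proof}

\begin{remark}
If the feedback is continuous in time, then $h(z;\cdot)$ is continuous on $(t,T]$. In that case the theorem gives exactly the hypothesis $H_0$, at almost every $z\in\cC$ from which the target is reached. If the feedback does not depend on time, the same holds at $t=0$ for almost every such $x$. To see this, use the horizon $T+1$, choose a time in $(0,1)$ with a null exceptional section, and translate.

The theorem fails without noise. If $m=1$, $\sigma=0$, $b=1$ and $\Phi(x)=\alpha-x^2$, then every trajectory with $t-T<x<0$ is tangent to the target.
\end{remark}

We call $z\in\cC$ a \emph{miss point} if $g(z;\cdot)<\alpha$ on $[t,T]$. We call it a \emph{crossing point} if $\tau(z)\notin N$, $h(z;\tau(z))>0$ and $\nabla g(z;\tau(z))\ne0$. By Theorem \ref{trans}, almost every point of $\cC$ is of one of these two types.

Both types give a stable terminal time. Suppose that continuous functions converge uniformly to $g(z;\cdot)$ on $[t,T]$. At a miss point they eventually stay below $\alpha$. At a crossing point they eventually reach $\alpha$, and their first hitting times converge to $\tau(z)<T$. We define
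\begin{equation}\label{p}
p(z)=\begin{cases}\nabla k(z;T)&\text{at a miss point},\\[1mm]
\Big(\nabla k-\dfrac lh\,\nabla g\Big)(z;\tau(z))&\text{at a crossing point},\end{cases}
\end{equation}
and $p=0$ elsewhere. This is a Borel function.

\begin{lemma}\label{spike}
At every miss point and every crossing point, $J(t,\cdot)$ is differentiable and $\nabla J=p$. If $\beta$ comes from a feedback $u$, then for almost every $z\in\cC$,
\begin{equation}\label{var}
\lim_{\eps\downarrow0}\frac1\eps\inf_v\big[J^{u,v,\eps}(z)-J^u(z)\big]=\min_{u'\in U}H(x,u',p(z))-H(x,u(z),p(z)).
\end{equation}
\end{lemma}

\begin{proof}
Near a miss point we have $J=k(\cdot;T)$. At a crossing point, $\tau(t,y)\to\tau(z)$ as $y\to x$, and $g(t,y;\tau(t,y))=\alpha$ for $y$ near $x$. Lemma \ref{basic}(iii) gives $\nabla\tau=-\nabla g/h$, and the chain rule gives $\nabla J=p$.

Let $Y$ be the state under the modified control. Let $g^\eps(s)$ and $k^\eps(s)$ be its mean and its cost up to time $s$. By the It\^o--Krylov formula,
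\[
g^\eps(s)-g(z;s)=\E\int_t^{s\wedge(t+\eps)}\big[b(Y(r),v(r))-B(r,Y(r))\big]\cdot\nabla g(r,Y(r);s)\dd r .
\]
The formula for $k^\eps-k$ is the same, with $\nabla k$ in place of $\nabla g$ and the additional integrand $f-F$. Both differences are thus $O(\eps)$. Put
\[
(\Delta b,\Delta f)=\frac1\eps\,\E\int_t^{t+\eps}\big[(b,f)(Y(r),v(r))-\beta(r,Y(r))\big]\dd r .
\]
By Lemma \ref{basic}(i), at every $z$ and uniformly in $v$ and $s\ge t+\eps$,
\begin{equation}\label{expand}
\begin{aligned}
g^\eps(s)&=g(z;s)+\eps\,\Delta b\cdot\nabla g(z;s)+o(\eps),\\
k^\eps(s)&=k(z;s)+\eps\,\big(\Delta b\cdot\nabla k(z;s)+\Delta f\big)+o(\eps).
\end{aligned}
\end{equation}
At a miss point the new terminal time $\tau^\eps$ equals $T$ for small $\eps$. At a crossing point $\tau^\eps\to\tau(z)$ uniformly in $v$, and the equation $g^\eps(\tau^\eps)=\alpha$ gives
\[
\tau^\eps-\tau(z)=-\eps\,\Delta b\cdot(\nabla g/h)(z;\tau(z))+o(\eps).
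\]
In both cases $J^{u,v,\eps}(z)-J^u(z)=\eps(\Delta b\cdot p(z)+\Delta f)+o(\eps)$, uniformly in $v$.

Almost every $z$ is a Lebesgue point of $\beta$ with respect to parabolic cylinders. At such a point,
\[
\frac1\eps\,\E\int_t^{t+\eps}|\beta(r,Y(r))-\beta(z)|\dd r\to0\qquad\text{uniformly in }v .
\]
To prove this, rescale and apply Krylov's estimate \cite{K1} up to the exit from the ball of radius $R\sqrt\eps$ about $x$. The remaining contribution is $O(1/R)$ by moment bounds, and $R$ is arbitrary. Consequently
\[
\Delta b\cdot p(z)+\Delta f=\frac1\eps\,\E\int_t^{t+\eps}H(x,v(r),p(z))\dd r-H(x,u(z),p(z))+o(1).
\]
Taking the infimum over $v$ proves \eqref{var}.
\end{proof}

The mean may cross the target many times, and only the first crossing counts. The next lemma deals with this. Its proof is the lattice argument of Crandall and Tartar \cite{CT}.

\begin{lemma}\label{runmax}
Let $\phi_1,\phi_2$ be Lipschitz on $S=[s_1,s_2]$, and let $M_i(s)=\max_{[s_1,s]}\phi_i$. Then
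\[
\int_S|M_1'-M_2'|\dd s\le\int_S|\phi_1'-\phi_2'|\dd s .
\]
\end{lemma}

\begin{proof}
We may assume that $\phi_i(s_1)=0$. Let $\phi_3(s)=\int_{s_1}^s\max(\phi_1',\phi_2')$, with running maximum $M_3$. Almost everywhere, $M_i'=\phi_i'\mathbf 1_{\{\phi_i=M_i\}}\ge0$. For $i=1,2$ the function $\phi_3-\phi_i$ is nondecreasing, so $\{\phi_i=M_i\}\subset\{\phi_3=M_3\}$. Hence $M_3'\ge M_i'$, and
\[
\int_S|M_3'-M_i'|=M_3(s_2)-M_i(s_2)\le\max_S(\phi_3-\phi_i)=\int_S(\phi_3'-\phi_i').
\]
Adding these two inequalities proves the lemma.
\end{proof}

\begin{lemma}\label{chart}
Let $\beta_n\rightharpoonup\beta=\beta_\infty$, and let $z_0$ be a crossing point of $\beta$. After a suitable permutation and reflection of the space coordinates, write $z=(\eta,x_1)$ as above. There are a compact box $E\times L\times S\subset\{(z,s):z\in\cC,\ t<s<T\}$ and an open box $O\subset E\times L$ containing $z_0$ with the following properties.

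For all large $n$, including $n=\infty$, we have $\tau_n(O)\subset S$. There are maps $\phi_n:E\times S\to L$ and $\mu_n:E\times S\to[0,\infty)$ such that
\begin{equation}\label{cov}
\int\Theta\big(z,\tau_n(z)\big)\dd x_1=\int_S\Theta\big((\eta,\phi_n(\eta;s)),s\big)\,\mu_n(\eta;s)\dd s,\qquad\eta\in E,
\end{equation}
for every bounded Borel function $\Theta$ that vanishes when $z\notin O$. With $C$ independent of $n$ and $\eta$,
\begin{equation}\label{mu}
\mu_n(\eta;s)\le C\,h_n^+\big((\eta,\phi_n(\eta;s));s\big)\qquad\text{for almost every }s .
\end{equation}
The maps $\eta\mapsto\phi_n(\eta;\cdot)\in C(S)$ and $\eta\mapsto\mu_n(\eta;\cdot)\in L^1(S)$ are equicontinuous.
\end{lemma}

\begin{proof}
Let $s_0=\tau(z_0)$, and arrange that $\partial_1g(z_0;s_0)<0$. Choose a box $E\times L\times S$ centered at $(z_0,s_0)$ on which $\partial_1g<0$. Keeping $L$ fixed, shrink $E$ and $S=[s_1,s_2]$ so that $g>\alpha$ at the left end of $L$, $g<\alpha$ at the right end, and $g(z_0;s_2)>\alpha$. Then choose $O$ so that
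\[
\max_{s\le s_1}g(z;s)<\alpha<g(z;s_2)\qquad\text{for }z\in\overline O .
\]
By Lemma \ref{basic}(iv), all these strict inequalities hold for $g_n$ with a uniform margin when $n$ is large.

Let $\phi_n(\eta;s)$ be the unique $x_1\in L$ at which $g_n=\alpha$. On the box, $g_n\ge\alpha$ is equivalent to $x_1\le\phi_n$. Let $M_n(\eta;\cdot)$ be the running maximum of $\phi_n(\eta;\cdot)$ on $S$, and put $\mu_n=\partial_sM_n$. For $z\in O$,
\[
M_n(\eta;s_1)<x_1<M_n(\eta;s_2),\qquad\tau_n(z)=\min\{s\in S:M_n(\eta;s)\ge x_1\}.
\]
Substitute $x_1=M_n(\eta;s)$ on the left of \eqref{cov}. Wherever $\mu_n(\eta;s)>0$, the value $M_n(\eta;s)$ is attained for the first time at $s$, and it equals $\phi_n(\eta;s)$. This proves \eqref{cov}.

Since $\mu_n\le(\partial_s\phi_n)^+$, formula \eqref{phis} gives \eqref{mu}. The $\phi_n$ are equicontinuous because the $g_n$ are and $|\partial_1g_n|$ is bounded below. By \eqref{phis} and Lemma \ref{basic}, the maps $\eta\mapsto\partial_s\phi_n(\eta;\cdot)\in L^\infty(S)$ are equicontinuous as well. Lemma \ref{runmax} transfers this property to $\mu_n$ in $L^1(S)$.
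\end{proof}

We now impose Assumption \ref{A3} and fix a feedback $u_0$. Put $G(x,p)=(b,f)(x,\psi(x,p))$, which is a continuous function. The \emph{best response} to $\beta\in\cK$ is
\[
\cR\beta(z)=\begin{cases}G(x,p(z)),&z\in\cC,\\ (b,f)(x,u_0(z)),&z\notin\cC .\end{cases}
\]
We identify pairs that agree almost everywhere. Such pairs have the same $J$, and $p=\nabla J$ almost everywhere in $\cC$. Hence $\cR:\cK\to\cK$ is well defined.

Choose a sequence $\varphi_i\in C_c(\R^m)$ that separates locally integrable functions. Scale it so that $|\int\varphi_i(x)\beta(t,x)\dd x|\le1$ on $\cK$. On the linear span of $\cK$ define the norm
\[
\|\beta\|_*=\sum_{i\ge1}2^{-i}\int_0^T\Big|\int\varphi_i(x)\beta(t,x)\dd x\Big|\dd t .
\]
This norm is strong in time and weak in space. If $\|\beta_n-\beta\|_*\to0$ in $\cK$, then $\beta_n\rightharpoonup\beta$. Moreover, along a subsequence, $\beta_n(s,\cdot)\rightharpoonup\beta(s,\cdot)$ for almost every $s$.

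\begin{lemma}\label{compact}
Under Assumption \ref{A3}, the set $\cR(\cK)$ is relatively compact in $(\cK,\|\cdot\|_*)$.
\end{lemma}

\begin{proof}
Take a sequence $\beta_n$ in $\cK$. We may assume that $\beta_n\rightharpoonup\beta$ and $\cR\beta_n\rightharpoonup\beta'\in\cK$. It suffices to show, for each $\varphi\in C_c(\R^m)$, that the functions $t\mapsto\int\varphi\,\cR\beta_n\dd x$ are relatively compact in $L^1(0,T)$. They then converge in $L^1$ to their weak limit, and $\|\cR\beta_n-\beta'\|_*\to0$.

Let $\mathcal O$ be the union of the boxes $O$ given by Lemma \ref{chart}. Almost every point outside $\mathcal O$ either lies outside $\cC$ or is a miss point of $\beta$. At these points $\cR\beta_n\to\cR\beta$, by Lemma \ref{basic}(iv). Their contribution therefore converges in $L^1(0,T)$. On $\mathcal O$ take a countable partition of unity subordinate to the boxes. The tail of the partition contributes an arbitrarily small amount in $L^1(0,T)$, uniformly in $n$. It remains to prove relative compactness of
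\[
A_n(t)=\int\chi(t,x)\,\cR\beta_n(t,x)\dd x,\qquad\chi\in C_c(O),
\]
for a single box $O$.

For large $n$, almost every $z\in O$ is a crossing point of $\beta_n$. At such a point $\chi\,\cR\beta_n=\Theta_n(z,\tau_n(z))$, where
\[
\Theta_n(z,s)=\chi(z)\,\mathbf 1_{\{h_n(z;s)>0\}}\;G\Big(x,\big(\nabla k_n-\frac{l_n}{h_n}\nabla g_n\big)(z;s)\Big).
\]
These functions are uniformly bounded. For $\delta>0$ put
\[
\Theta_n^\delta=\Theta_n\cdot\min\big\{1,(h_n/\delta-1)^+\big\},\qquad A_n^\delta(t)=\int\Theta^\delta_n(z,\tau_n(z))\dd x .
\]
The functions $\Theta_n$ and $\Theta_n^\delta$ differ only where $0<h_n<2\delta$. Hence \eqref{cov} and \eqref{mu} give
\begin{equation}\label{cut}
\|A_n-A_n^\delta\|_{L^1(0,T)}\le C\delta .
\end{equation}

For fixed $\delta$, $\Theta_n^\delta$ is one continuous function, independent of $n$, of the quantities $z,h_n,l_n,\nabla g_n,\nabla k_n$. These are bounded and continuous in $z$, uniformly in $n$ and $s\in S$. Thus $\Theta_n^\delta$ is continuous in $z$, uniformly in $n$ and $s$. By \eqref{cov},
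\[
A_n^\delta(t)=\int\!\!\int_S\Theta_n^\delta\big((\eta,\phi_n(\eta;s)),s\big)\,\mu_n(\eta;s)\dd s\dd x_2\cdots\mathrm dx_m .
\]
No regularity in $s$ is needed here, since $s$ is integrated out. The last assertion of Lemma \ref{chart} shows that the $A_n^\delta$ are equicontinuous in $t$, and they are uniformly bounded. The Arzel\`a--Ascoli theorem and \eqref{cut} show that $(A_n)$ is totally bounded in $L^1(0,T)$.
\end{proof}

\begin{lemma}\label{cont}
Under Assumption \ref{A3}, the map $\cR$ is continuous on $(\cK,\|\cdot\|_*)$.
\end{lemma}

\begin{proof}
Let $\|\beta_n-\beta\|_*\to0$. It suffices to show that $p_n\to p$ locally in measure on $\cC$, and for this we may pass to subsequences. At miss points of $\beta$ the convergence is pointwise. Cover the crossing points by countably many boxes from Lemma \ref{chart}, and fix one of them, $O$.

Almost everywhere on $O$ we have $\tau_n\to\tau$. Hence $\nabla g_n$ and $\nabla k_n$, evaluated at $(z;\tau_n(z))$, converge to $\nabla g$ and $\nabla k$ at $(z;\tau(z))$. Next,
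\[
h_n-h=\int(\Gamma_n-\Gamma)\,\cL_n\Phi\dd y+\int\Gamma\,(B_n-B)\cdot\nabla\Phi\dd y .
\]
Along a subsequence, for almost every $s\in S$, the right side tends to $0$ for every $z\in\overline O$. By Lemma \ref{basic}(ii) the convergence is uniform in $z$, and so $h_n\to h$ in $L^1(S;C(\overline O))$. By \eqref{cov} and \eqref{mu},
\begin{equation}\label{trace}
\int_O|\Theta(z,\tau_n(z))|\dd z\le C\int_S\sup_{z\in O}|\Theta(z,s)|\dd s
\end{equation}
for large $n$ and for $n=\infty$.

Approximate $h$ in $L^1(S;C(\overline O))$ by a jointly continuous function $\tilde h$. Then $\tilde h(z;\tau_n(z))\to\tilde h(z;\tau(z))$ almost everywhere. Applying \eqref{trace} to $h_n-h$ and to $h-\tilde h$, we obtain
\[
h_n(z;\tau_n(z))\to h(z;\tau(z))\qquad\text{in }L^1(O).
\]
The same argument applies to $l_n$. Since $h(z;\tau(z))>0$ almost everywhere on $O$, formula \eqref{p} shows that $p_n\to p$ in measure on $O$.
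\end{proof}

\subsection{Equilibrium feedbacks}\label{submain}

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $u_0$ be any feedback.

\noindent(i) For every feedback $u$, the classical gradient $\nabla J^u$ exists almost everywhere in $\cC$. The feedback is an equilibrium if and only if
\begin{equation}\label{greedy}
H\big(x,u(z),\nabla J^u(z)\big)=\min_{u'\in U}H\big(x,u',\nabla J^u(z)\big)\qquad\text{for almost every }z\in\cC .
\end{equation}
(ii) If Assumption \ref{A3} holds, there is an equilibrium that equals $u_0$ outside $\cC$.

\noindent(iii) The conclusion of (ii) holds without Assumption \ref{A3} if $f\equiv1$, $\Psi\equiv0$, and $b(x,U)$ is convex for every $x$.
\end{theorem}

\begin{remark}
Condition \eqref{greedy} is the feedback rule of classical dynamic programming. Here, however, $J^u$ may be discontinuous and need not be the optimal value. The term $-(l/h)\nabla g$ in \eqref{p} is the counterpart of the two additional terms in the maximum principle of \cite{Y19}. There the ratio $l/h$ is computed once, at the initial point, and $H_0$ is assumed so that it makes sense. Here it is recomputed at each point, and Theorem \ref{trans} shows that it is defined wherever it is needed, up to a null set.
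\end{remark}

Before the proof we give two examples. Both satisfy Assumptions \ref{A1}--\ref{A3}. The first shows that we cannot ask for optimality from almost all initial conditions.

\begin{example}\label{ex1}
Let $m=1$, $\sigma=1$, $U=[0,1]$, $\alpha=0$, and
\[
b=u,\qquad f=\tfrac12(1-u)^2,\qquad\Phi(x)=x,\qquad\Psi(x)=-\log(1+e^x).
\]
Suppose that a single feedback $u$ minimizes the cost among all feedbacks for almost every $z$. If $x<t-T$, no control reaches the target. Since $\Psi$ is decreasing, optimality at $z$ forces $u=1$ along the trajectory. Since $\Gamma>0$, this means that $u=1$ almost everywhere on $(t,T)\times\R$. Hence $u=1$ almost everywhere.

Now let $t-T<x<0$. A constant control $c$ close to $1$ has terminal time $t+|x|/c$ and cost
\[
\frac{(1-c)^2|x|}{2c}+\E\,\Psi\big(W(|x|/c)\big).
\]
The derivative at $c=1$ is $-\frac12|x|\,\E\Psi''(W(|x|))>0$. So some $c<1$ is strictly better than $u$, which is a contradiction.
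\end{example}

The second example shows that the null set in \eqref{equil} cannot be removed.

\begin{example}\label{ex2}
Let $m=1$, $\sigma=1$, $T=6$, $U=[-1,1]$, $\alpha=1/(2\sqrt e)$, and
\[
b=\kappa u,\qquad f=u^2-2,\qquad\Phi(x)=e^{-x^2/2},\qquad\Psi=0 .
\]
We claim that, for small $\kappa>0$, every equilibrium has a point at which the left side of \eqref{equil} is $-\infty$. In particular, no feedback satisfies \eqref{equil} everywhere.

For $\kappa=0$ we have $g(t,x;s)=\theta^{-1/2}e^{-x^2/(2\theta)}$, with $\theta=1+(s-t)^+$. Thus $g(1,2;\cdot)$ has maximum $\alpha$, attained only at $s=4$, and $\nabla g<0$ for $x>0$. By Lemma \ref{basic}(i) and (iv), there is $c>0$ such that the following holds for small $\kappa$ and every feedback. For $z\in[1,2]\times[1,3]$ and all $s$,
\[
\nabla g\le-c,\qquad\kappa|\nabla k|\le1 .
\]
Moreover, there is a point $z_*=(1,x_*)$, with $x_*$ close to $2$, such that $\max_sg(z_*;s)=\alpha$ and $3<\tau(z_*)<5$.

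Since $g$ is $\frac12$-H\"older in time, the points $(r,y)\in[1,2]\times[1,3]$ with $y>x_*+C\sqrt{r-1}$ are miss points. By \eqref{greedy}, an equilibrium satisfies $|u|=\kappa|\nabla k|/2\le\frac12$ at almost all of them.

Deviate at $z_*$ with $v\equiv1$. For $r-1$ small, the state at time $r$ lies in this region with probability bounded below. Also $1-u\ge0$ everywhere. Hence $\Delta b\ge c'>0$ for all small $\eps$. By \eqref{expand} and $\Phi(x_*)<\alpha$, the new mean stays below $\alpha$, so the terminal time jumps to $6$. Since $f\le-1$,
\[
\lim_{\eps\downarrow0}\big[J^{u,v,\eps}(z_*)-J^u(z_*)\big]=k(z_*;6)-k(z_*;\tau(z_*))\le-1 .
\]
This proves the claim.
\end{example}

\begin{proof}[Proof of Theorem \ref{main}]
(i) This follows from Lemma \ref{spike}, because \eqref{equil} is trivial outside $\cC$.

(ii) By Lemmas \ref{compact} and \ref{cont}, $\cR$ is a continuous map from the convex set $\cK$ into a compact subset of $\cK$. Schauder's theorem gives $\beta=\cR\beta$. Put $u(z)=\psi(x,p(z))$ on $\cC$ and $u=u_0$ elsewhere. The pair generated by $u$ equals $\beta$ almost everywhere. Hence $J^u=J$, and $\nabla J^u=p$ almost everywhere in $\cC$. Thus \eqref{greedy} holds.

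(iii) Take $F\equiv1$, so that $k=s-t$ and $l=1$ for $t<s$. Given a drift $B$, let $\nu^B(z)=\nabla g(z;\tau(z))$ at crossing points and $\nu^B=0$ elsewhere. By \eqref{p}, $p$ is a negative multiple of $\nu^B$. So \eqref{greedy} says that $u(z)$ maximizes $b(x,\cdot)\cdot\nu^B(z)$.

Let $\cK_0$ be the set of drifts $B$ such that $B(z)\in b(x,U)$ almost everywhere and $B=b(x,u_0(z))$ outside $\cC$. This set is convex, bounded and closed in $L^2(e^{-|x|}\mathrm dz)$. It is therefore compact and metrizable in the weak topology. Let $\cR_0(B)$ be the set of $B'\in\cK_0$ such that
\[
B'\cdot\nu^B=\max_{u\in U}b(x,u)\cdot\nu^B\qquad\text{almost everywhere.}
\]
It is convex, and it is nonempty by measurable selection.

If $B_n\rightharpoonup B$, then $\nu^{B_n}\to\nu^B$ almost everywhere, with locally uniform bounds. This follows from Theorem \ref{trans}, Lemma \ref{basic} and the stability of miss and crossing points. Hence $\cR_0$ has a closed graph. The Kakutani--Fan--Glicksberg theorem gives $B\in\cR_0(B)$. By Filippov's lemma, $B=b(x,u(z))$ almost everywhere for a feedback $u$ that equals $u_0$ outside $\cC$. This feedback satisfies \eqref{greedy}.
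\end{proof}

\section{Conclusion}

A varying terminal time makes optimal plans inconsistent in general. For bounded drift control with uniformly elliptic noise, we have shown that a consistent feedback nevertheless exists under either hypothesis of Theorem \ref{main}(ii) or (iii). The corners and tangencies exhibited in \cite{Y19} occur only for a null set of initial times and states, whatever the feedback and the target. On that null set consistency can fail. We have not treated uniqueness, controlled or degenerate noise, or general costs for which the Hamiltonian has several minimizers.

\appendix
\section{Singular points of the family of means}

Fix $\beta\in\cK$ and put $w=g-\alpha$.

\begin{proposition}\label{sing}
The set of $z\in(0,T)\times\R^m$ for which there is an $s\in(t,T]$ with $w(z;s)=0$ and $\nabla w(z;s)=0$ has Lebesgue measure zero.
\end{proposition}

We use the parabolic distance $\|z\|=\max(|t|^{1/2},|x|)$ and its open balls $Q_r(z_0)$. In the degree of a polynomial, the time variable counts twice.

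Fix $q>m+2$ and a ball $Q=Q_R(z_0)\subset(0,T)\times\R^m$, where $z_0=(t_0,x_0)$. Let $\cS$ be the space of bounded solutions $v\in W^{1,2}_{q,\rm loc}(Q)$ of $(\partial_t+\cL)v=0$. By interior estimates, it is a Banach space under the supremum norm. For integers $j\ge0$, let $\cS_j$ be the subspace of those $v$ that are $O(\|z-z_0\|^j)$. Put
\[
v^{(r)}(\theta,\xi)=v(t_0+r^2\theta,x_0+r\xi),\qquad\mathcal A=\partial_t+\tfrac12\operatorname{tr}\big(a(x_0)\nabla^2\big).
\]
The first lemma is classical in nature; compare \cite{AV,HL}.

\begin{lemma}\label{taylor}
If $v\in\cS_j$, then $r^{-j}v^{(r)}$ converges locally uniformly, as $r\to0$, to a homogeneous polynomial $P_jv$ of degree $j$, possibly zero, with $\mathcal AP_jv=0$. The kernel of the linear map $P_j$ is $\cS_{j+1}$.
\end{lemma}

\begin{proof}
Translate $z_0$ to the origin. Suppose that $v=O(\|z\|^\lambda)$ with $\lambda\ge0$, and let $\lambda'\in(\lambda,\lambda+1)$ be a noninteger. We claim that $v=P+O(\|z\|^{\lambda'})$ for a polynomial $P$ of degree less than $\lambda'$ with $\mathcal AP=0$.

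Since $a$ is Lipschitz, $|\mathcal Av|\le C(r|\nabla^2v|+|\nabla v|)$ on $Q_r$. By the scaled interior $W_q^{1,2}$ estimate, the $L^q$ mean of $\mathcal Av$ on $Q_r$ is $O(r^{\lambda-1})$. Let $r_n=2^{-n-2}R$. Subtract from $v$ the heat potential of $\mathbf 1_{Q_{r_n}}\mathcal Av$. This gives a function $v_n$ with
\[
\mathcal Av_n=0,\qquad|v-v_n|\le Cr_n^{\lambda+1}\le C'r_n^{\lambda'}\qquad\text{on }Q_{r_n}.
\]
Put $e_n=v_{n+1}-v_n$. Let $\mathcal T$ denote the Taylor polynomial at $0$ of degree less than $\lambda'$; it preserves the equation $\mathcal Ae=0$. By interior derivative estimates, the coefficients of degree $i$ in $\mathcal Te_n$ are $O(r_n^{\lambda'-i})$, and
\[
|e_n-\mathcal Te_n|\le Cr_n^{\lambda'}\big(\|z\|/r_n\big)^{\lceil\lambda'\rceil}\qquad\text{on }Q_{r_{n+1}} .
\]
Hence $P=\mathcal Tv_0+\sum_n\mathcal Te_n$ converges. For $r_{K+1}\le\|z\|<r_K$, summing geometric series gives
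\[
v-P=(v-v_K)+(v_0-\mathcal Tv_0)+\sum_{n<K}(e_n-\mathcal Te_n)-\sum_{n\ge K}\mathcal Te_n=O(r_K^{\lambda'}).
\]
This proves the claim. Since $v=O(\|z\|^\lambda)$, the polynomial $P$ has no terms of degree less than $\lambda$.

The choice $(\lambda,\lambda')=(j,j+\frac12)$ gives $P_jv$. If $P_jv=0$, the further choice $(j+\frac12,j+\frac54)$ gives $v\in\cS_{j+1}$. The converse inclusion is clear.
\end{proof}

The next lemma says that a small solution can change only the low-degree terms of a blow-up.

\begin{lemma}\label{small}
Let $1\le\gamma\le d$ be integers, let $r_n\downarrow0$, and let $v_n\in\cS$ satisfy $\|v_n\|_\infty=o(r_n^\gamma)$. Suppose that the functions $r_n^{-d}v_n^{(r_n)}$ are locally uniformly bounded. Then a subsequence of them converges locally uniformly to a polynomial all of whose terms have degree less than $d-\gamma$.
\end{lemma}

\begin{proof}
Suppose that $\cS_j$ is closed. The Banach--Steinhaus theorem then gives
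\[
|v(z)|\le C_j\|v\|_\infty\|z-z_0\|^j\qquad\text{for }v\in\cS_j .
\]
So $P_j$ is continuous, and its kernel $\cS_{j+1}$ is closed and has finite codimension in $\cS_j$. By induction from $\cS_0=\cS$, this holds for all $j$. Choosing complements $\mathcal E_j$ of $\cS_{j+1}$ in $\cS_j$, we obtain
\[
\cS=\mathcal E_0\oplus\dots\oplus\mathcal E_{d-1}\oplus\cS_d ,
\]
with bounded projections. Write $v_n=v_{n,0}+\dots+v_{n,d}$ accordingly.

The rescaled last component tends to zero locally uniformly, since $\|v_{n,d}\|_\infty\to0$. On the finite-dimensional space $\mathcal E_j$, the map $P_j$ is injective, and the convergence in Lemma \ref{taylor} is uniform over the unit ball. Fix a norm $|\cdot|$ on the polynomials of degree less than $d$. It dominates, up to a constant, the norm of each homogeneous part. Therefore, locally uniformly,
\[
r_n^{-d}v_n^{(r_n)}=R_n+o(|R_n|)+o(1),\qquad R_n=\sum_{j<d}r_n^{j-d}P_jv_{n,j}.
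\]
The left side is locally bounded, so $R_n$ is bounded and has a convergent subsequence. The part of $R_n$ of degree $j$ is $o(r_n^{j-d+\gamma})$, which tends to zero if $j\ge d-\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sing}]
\emph{Step 1: $w(\cdot;s)$ has finite vanishing order at every $z_0$ with $t_0<s$.} We use two known results.
\begin{itemize}
\item[(a)] Let $a$ be Lipschitz and uniformly elliptic, and let $v$ be a locally bounded solution of
\[
|\partial_tv+\tfrac12\operatorname{div}(a\nabla v)|\le C(|v|+|\nabla v|)\qquad\text{on }[t_0,s)\times\R^m .
\]
If $v(t_0,\cdot)$ vanishes to infinite order at one point, then $v(t_0,\cdot)\equiv0$. This follows by applying \cite[Theorem 2]{EFV} along a chain of balls; see also \cite{EF}.
\item[(b)] Let $A\ge1$ be a self-adjoint operator on a Hilbert space $\mathcal H$. Let $y\in L^2(0,\theta_0;D(A))$ have $y'\in L^2(0,\theta_0;\mathcal H)$ and satisfy $\|y'+Ay\|\le C\|A^{1/2}y\|$. If $y(\theta_0)=0$, then $y(0)=0$ \cite{BT}.
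\end{itemize}
If the order were infinite, (a) would give $w(t_0,\cdot\,;s)\equiv0$. Apply (b) in $L^2(\R^m)$ with
\[
A=1-\tfrac12\operatorname{div}(a\nabla),\qquad y(\theta)=e^{-\sqrt{1+|x|^2}}\,w(s-\theta,x;s),\qquad\theta_0=s-t_0 .
\]
The hypotheses hold by Lemma \ref{basic}(i), since the first two derivatives of the weight are bounded by multiples of the weight. We obtain $\Phi\equiv\alpha$, contrary to Assumption \ref{A2}.

\emph{Step 2: a countable family of sets with null projections.} For integers $d\ge2$ and $n\ge1$, let $Z_{d,n}$ be the closed set of pairs $(z,s)$ such that $2n^{-2}\le t\le s-2n^{-2}$, $s\le T$, and
\begin{equation}\label{Z}
|w(z';s)|\le n\|z'-z\|^d\qquad\text{for }z'\in Q_{1/n}(z).
\end{equation}
Let $\Pi$ be a two-dimensional coordinate plane of $\R^{1+m}$. Put $\gamma=1$ if $\Pi$ is spanned by two space directions, and $\gamma=2$ if it contains the time direction. For an integer $K\ge1$, let $Z_{d,n,\Pi,K}$ be the set of $(z,s)\in Z_{d,n}$ such that
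\begin{equation}\label{cone}
\|z'-z\|^\gamma\le K|s'-s|\quad\text{whenever }(z',s')\in Z_{d,n},\ \ z'-z\in\Pi,\ \ \|z'-z\|<1/K .
\end{equation}
Its complement in $Z_{d,n}$ is $\sigma$-compact. So it is Borel, and its projection to the $z$ variable is Lebesgue measurable.

This projection is null. Indeed, intersect it with a translate of $\Pi$ and with a ball of diameter less than $1/K$. Divide $[0,T]$ into $M$ equal intervals. By \eqref{cone}, the intersection is covered by $M$ sets of parabolic diameter $O(M^{-1/\gamma})$. Each has area $O(M^{-2})$ if $\gamma=1$, and $O(M^{-3/2})$ if $\gamma=2$. Let $M\to\infty$ and apply Fubini's theorem.

\emph{Step 3: every singular pair belongs to one of these sets.} Suppose that $w$ and $\nabla w$ vanish at $(z_0;s_0)$, with $0<t_0<s_0$. By Step 1 and Lemma \ref{taylor}, $w(\cdot;s_0)$ has an exact integer order $d\ge2$ at $z_0$, with leading polynomial $P\ne0$. Choose $n$ such that $(z_0,s_0)\in Z_{d,n}$, and take $Q=Q_{1/n}(z_0)$. We select $\Pi$ using $\mathcal AP=0$.
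\begin{itemize}
\item If $\partial_tP\ne0$, then $\partial_iP\ne0$ for some $i$. Let $\Pi$ be the $(t,x_i)$ plane.
\item If $\partial_tP=0$, then $\partial_iP$ and $\partial_jP$ are linearly independent for some $i,j$. Otherwise $P=c(e\cdot x)^d$, which is incompatible with $\mathcal AP=0$, $d\ge2$ and ellipticity. Let $\Pi$ be the $(x_i,x_j)$ plane.
\end{itemize}

Suppose that \eqref{cone} fails at $(z_0,s_0)$ for every $K$. Then there are $(z_K,s_K)\in Z_{d,n}$ with
\[
z_K-z_0\in\Pi,\qquad 0<r_K=\|z_K-z_0\|\to0,\qquad|s_K-s_0|=o(r_K^\gamma).
\]
Along a subsequence, the points $\big((t_K-t_0)/r_K^2,(x_K-x_0)/r_K\big)$ converge to some $\zeta=(\theta,\xi)\in\Pi$ with $\|\zeta\|=1$.

For large $K$, the function $v_K=w(\cdot;s_K)-w(\cdot;s_0)$ belongs to $\cS$. By Lemma \ref{basic}(ii), $\|v_K\|_\infty\le C|s_K-s_0|=o(r_K^\gamma)$. By \eqref{Z}, applied to both pairs, the functions $r_K^{-d}v_K^{(r_K)}$ are locally uniformly bounded. Lemma \ref{small} gives a subsequential limit $\tilde P$ whose terms have degree less than $d-\gamma$. Passing to the limit in \eqref{Z} for $(z_K,s_K)$, we find
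\[
|P+\tilde P|\le n\,\|\cdot-\zeta\|^d .
\]
Thus the polynomial $(P+\tilde P)(\cdot+\zeta)$ has no terms of degree less than $d$, and so it equals its leading part $P$. In other words,
\[
P(\cdot-\zeta)-P=\tilde P .
\]
The terms of degree $d-1$ give $\xi\cdot\nabla P=0$. By the choice of $\Pi$, this forces $\xi=0$. If $\gamma=1$, then $\zeta=0$, a contradiction. If $\gamma=2$, then $|\theta|=1$, and the terms of degree $d-2$ give $\partial_tP=0$, again a contradiction. Hence $(z_0,s_0)\in Z_{d,n,\Pi,K}$ for some $K$, and Step 2 completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AV} G. Alessandrini and S. Vessella, Local behaviour of solutions to parabolic equations, \emph{Comm. Partial Differential Equations} 13 (1988), 1041--1058.
\bibitem{Ar} D. G. Aronson, Non-negative solutions of linear parabolic equations, \emph{Ann. Scuola Norm. Sup. Pisa} 22 (1968), 607--694.
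\bibitem{BT} C. Bardos and L. Tartar, Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines, \emph{Arch. Rational Mech. Anal.} 50 (1973), 10--25.
\bibitem{BH} E. Bayraktar and B. Han, Existence of Markov equilibrium control in discrete time, arXiv:2308.07227.
\bibitem{BKM} T. Bj\"ork, M. Khapko and A. Murgoci, On time-inconsistent stochastic control in continuous time, \emph{Finance Stoch.} 21 (2017), 331--360.
\bibitem{CMN} P. Cannarsa, M. Mazzola and K. T. Nguyen, On the structure of the value function of optimal exit time problems, arXiv:2406.06409.
\bibitem{CNN} G. Colombo, K. T. Nguyen and L. V. Nguyen, Non-Lipschitz points and the SBV regularity of the minimum time function, arXiv:1211.7039.
\bibitem{CT} M. G. Crandall and L. Tartar, Some relations between nonexpansive and order preserving mappings, \emph{Proc. Amer. Math. Soc.} 78 (1980), 385--390.
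\bibitem{EL} I. Ekeland and A. Lazrak, Being serious about non-commitment: subgame perfect equilibrium in continuous time, arXiv:math/0604264.
\bibitem{EF} L. Escauriaza and F. J. Fern\'andez, Unique continuation for parabolic operators, \emph{Ark. Mat.} 41 (2003), 35--60.
\bibitem{EFV} L. Escauriaza, F. J. Fern\'andez and S. Vessella, Doubling properties of caloric functions, \emph{Appl. Anal.} 85 (2006), 205--223; arXiv:math/0611462.
\bibitem{GLPS} F. Golse, P.-L. Lions, B. Perthame and R. Sentis, Regularity of the moments of the solution of a transport equation, \emph{J. Funct. Anal.} 76 (1988), 110--125.
\bibitem{HKM} M. Hallgren, R. Koirala and Z. Ma, Structure theory of parabolic nodal and singular sets, arXiv:2511.11570.
\bibitem{HL} Q. Han and F.-H. Lin, Nodal sets of solutions of parabolic equations: II, \emph{Comm. Pure Appl. Math.} 47 (1994), 1219--1238.
\bibitem{K1} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.
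\bibitem{K2} N. V. Krylov, \emph{Lectures on Elliptic and Parabolic Equations in Sobolev Spaces}, American Mathematical Society, 2008.
\bibitem{LMW} Q. L\"u, B. Ma and H. Wang, Global well-posedness of fully nonlinear equilibrium HJB equations, arXiv:2612.24784.
\bibitem{PR} D. Possama\"i and M. Rodriguez Polo, Here, there and everywhere: state-dependent time-inconsistent stochastic control, arXiv:2603.22022.
\bibitem{SY} J. Shi and S. Yang, Stochastic maximum principle for optimal control problem with varying terminal time and non-convex control domain, arXiv:2409.02491.
\bibitem{St} R. H. Strotz, Myopia and inconsistency in dynamic utility maximization, \emph{Rev. Econom. Stud.} 23 (1955), 165--180.
\bibitem{Ve} A. Yu. Veretennikov, On strong solutions and explicit formulas for solutions of stochastic integral equations, \emph{Math. USSR Sb.} 39 (1981), 387--403.
\bibitem{WY} J. Wang and S. Yang, Stochastic maximum principle for recursive optimal control problems with varying terminal time, arXiv:2304.07026.
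\bibitem{WYZZ} Z. Wang, X. Yu, J. Zhang and Z. Zhou, Equilibrium under time-inconsistency: a new existence theory by vanishing entropy regularization, arXiv:2603.10321.
\bibitem{Y19} S. Yang, A varying terminal time structure for stochastic optimal control under constrained condition, arXiv:1905.03526.
\bibitem{Ymv} S. Yang, A varying terminal time mean-variance model, arXiv:1909.13102.
\bibitem{Y25} S. Yang, Minimum-time stochastic optimal control problems under mean constraints and application to portfolio investment, arXiv:2510.07765.
\bibitem{Yo} J. Yong, Time-inconsistent optimal control problems and the equilibrium HJB equation, \emph{Math. Control Relat. Fields} 2 (2012), 271--329.
\end{thebibliography}

\end{document}
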